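# Exponential Lower Bounds for Equilibrium Problems with Nonsmooth or Inexact Symmetric Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equilibrium problems with a skew-symmetric objective function and a symmetric coupled constraint that is convex on the diagonal. The data are Lipschitz and convex in the second argument, the feasible set lies in the Euclidean unit ball, and the dimension is unrestricted. If the constraint is not differentiable, every deterministic method using values, partial subgradients and projections onto the moving set needs $2^{c/\varepsilon}$ queries to reach accuracy $\varepsilon$. If only $\delta$-accurate values and $\delta$-subgradients are available, the same bound holds for randomized methods, for every $\delta>0$, even when the constraint has a $(2/\delta)$-Lipschitz gradient. For small $\delta$ the exponent is sharp up to a factor $O(\ln^2(1/\varepsilon))$. With exact information, either differentiability or randomization reduces the cost to $O(\varepsilon^{-6})$.

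## 1 Statement of problem

The equilibrium problem with a coupled constraint asks for a point $v^*\in\Omega$ such that
$$v^*\in\operatorname{Argmin}\{\Phi(v^*,w)\mid w\in K(v^*)\},\qquad K(v)=\{w\in\Omega\mid g(v,w)\le0\}.\tag{1.1}$$
Here $\Omega$ is a nonempty closed convex subset of the unit ball of $R^n$, and $K(v)\neq\emptyset$ for $v\in\Omega$. Let $U$ be the open ball of radius 2 about the origin. On $U\times U$ the scalar functions $\Phi$ and $g$ are convex in $w$ and 1-Lipschitz in each argument. Writing $\Psi(v,w)=\Phi(v,w)-\Phi(v,v)$ and $G(v)=g(v,v)$, we also assume that
$$\Psi(v,w)+\Psi(w,v)\le0,\qquad g(v,w)=g(w,v),\qquad G\text{ is convex}.\tag{1.2}$$
The first condition is called skew-symmetry. These assumptions hold throughout. Several constraints can be replaced by their maximum, which preserves (1.2).

Under (1.2), Antipin [1] proved convergence of a controlled gradient system, assuming Lipschitz gradients and bounded multipliers. An iterative version is studied in [2]. The analysis depends on the identity
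$$\nabla G(v)=2\nabla_wg(v,w)|_{w=v}\tag{1.3}$$
for differentiable symmetric functions [1, Property 2]. It converts information about the moving set $K(v)$ into information about the fixed convex set $\{G\le0\}$.

In convex programming, gradients can be replaced by subgradients, even approximate ones, at polynomial cost [3]. We show that the theory of [1] cannot be extended in this way, whatever method is used.

**Definition 1** *A point $v\in\Omega$ is an $\varepsilon$-solution of (1.1) if $G(v)\le\varepsilon$ and $\Psi(v,w)\ge-\varepsilon$ for all $w\in K(v)$.*

**Definition 2** *At a query $(v,w)\in U\times U$, a $\delta$-oracle returns, for each $f\in\{\Phi,g\}$, a number within $\delta$ of $f(v,w)$ and a vector $\xi$ with $|\xi|\le1$ and*
$$f(v,u)\ge f(v,w)+\langle\xi,u-w\rangle-\delta\qquad\forall u\in U.$$
*For $\delta=0$ the oracle is called exact.*

A method knows $\Omega$, chooses its queries adaptively and outputs a point of $\Omega$. Only queries are counted. The table lists our worst-case bounds for small $\varepsilon$, with $c$ denoting positive absolute constants.

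| Constraint | Oracle | Method | Queries | Theorem |
|---|---|---|---|---|
| nondifferentiable | exact, with projections onto $K(v)$ | deterministic | at least $2^{c/\varepsilon}$ | 1 |
| $(2/\delta)$-Lipschitz gradient | $0<\delta\le\varepsilon$ | randomized | at least $2^{c/\varepsilon}$ | 2 |
| any | $0\le\delta\le c\varepsilon^6$ | deterministic | $\exp O(\varepsilon^{-1}\ln^2\varepsilon^{-1})$ | 3 |
| any | exact | randomized | $O(\varepsilon^{-6})$ | 4 |
| differentiable | exact | deterministic | $O(\varepsilon^{-6})$ | 4 |

The upper bounds do not depend on $n$. The lower bounds require $n$ to be exponential in $1/\varepsilon$, and in Theorem 2 it also grows as $\delta^{-2}$. In the hard problems $\Phi$ is a known anti-symmetric biaffine function, $g$ is jointly convex, and Slater's condition holds uniformly.

Hardness results for general quasi-variational inequalities and for min-max problems with coupled constraints are given in [4, 5, 6]. They do not impose (1.2), and we know of no earlier superpolynomial lower bound under this condition. Separations between deterministic and randomized methods are known in nonsmooth nonconvex minimization [7, 8].

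The work closest in technique concerns the double oracle algorithm for zero-sum games. Zhang and Sandholm [9] obtain exponential lower bounds for that algorithm from the game in which the larger number wins. Assos et al. [10] bound the iterations of a variant through triangular patterns in the payoff. We use both ideas. The main new step is a symmetric convex constraint that forces arbitrary methods to pass through this game one number at a time, although the game itself is known to them.

## 2 Anti-symmetric function of comparison

Let $d\ge1$ and $N=2^d$. For $t=1,\dots,N-1$, let $\ell(t)$ be the largest power of two dividing $t$, and put
$$L_t=\{t-\ell(t),\dots,t-1\},\qquad R_t=\{t,\dots,t+\ell(t)-1\},\qquad I_t=L_t\cup R_t .$$
The $I_t$ are the dyadic subintervals of $\{0,\dots,N-1\}$ having at least two points. Each point lies in exactly $d$ of them.

To a probability distribution $\lambda$ on $\{0,\dots,N-1\}$ we assign the vectors $x,y\in R^{N-1}$ with $x_t=\lambda(R_t)$ and $y_t=\lambda(L_t)$. These pairs form a polytope $Q$, and
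$$|x|^2+|y|^2\le\sum_t\lambda(I_t)^2\le d.\tag{2.1}$$
We also use the convention $x_0=1$.

For $i<j$ there is exactly one $t$ with $i\in L_t$ and $j\in R_t$. Hence, for two distributions,
$$\omega(\lambda,\lambda'):=\sum_{i,j}\lambda_i\lambda'_j\operatorname{sign}(j-i)=\langle y,x'\rangle-\langle x,y'\rangle.\tag{2.2}$$
This is the classical dyadic factorization of a triangular matrix, cf. [11]. We need a reply to $\lambda$ that respects prescribed upper bounds on $x'$.

**Lemma 1** *Let $\kappa_t,a_t\ge0$ and $\kappa_t\ge2(x_{t-1}+x_t)-a_t$ for $t=1,\dots,N-1$. Then some distribution $\lambda'$ satisfies $x'_t\le\kappa_t$ for these $t$ and*
$$\omega(\lambda,\lambda')\ge\tfrac13-x_{N-1}-2\sqrt d\,|a|.$$

*Proof.* Let $X_0,X_1,X_2$ be independent with distribution $\lambda$. Put $X=\max(X_1,X_2)$, and let $\tilde\lambda$ be the distribution of $Y=\min(X+1,N-1)$. The event $X\ge X_0$ has probability at least $2/3$. On this event $Y>X_0$, unless $Y=X_0=N-1$. Since $\lambda_{N-1}=x_{N-1}$, we get
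$$\omega(\lambda,\tilde\lambda)\ge\tfrac13-x_{N-1}.$$
If $Y\in R_t$, then $X\in\{t-1\}\cup R_t$. As $\lambda_{t-1}\le x_{t-1}$, it follows that
$$\tilde\lambda(R_t)\le2(x_{t-1}+x_t)\le\kappa_t+a_t.$$

Now take $t=1,\dots,N-1$ in turn. If the current mass of $R_t$ exceeds $\kappa_t$, move the excess from $R_t$ to the leftmost point of $I_t$.

No set $R_u$ gains mass in this operation. Indeed, if $R_u$ contains that leftmost point, then $R_u$ and $I_t$ are nested. The inclusion $R_u\subsetneq I_t$ would imply $I_u\subset I_t$, which is impossible because $L_u$ lies to the left of $R_u$. So $I_t\subset R_u$, and the mass of $R_u$ is unchanged.

Thus at most $a_t$ is moved at step $t$, and the final distribution $\lambda'$ obeys all the bounds. Moving $j$ within $I_t$ changes $\operatorname{sign}(j-i)$ only for $i\in I_t$, and by at most 2. By (2.1), the total loss in $\omega$ is at most $2\sum_ta_t\lambda(I_t)\le2\sqrt d\,|a|$. ∎

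## 3 Symmetric constraint with hidden directions

We construct the problem in convenient units and normalize it afterwards. Let $n=2N-1+m$ with $m\ge N$. Write $v=(x,y,z,s)$ and $w=(x',y',z',s')$, where $z,z'\in R^m$ and $s,s'\in R$. Put
$$\hat\Omega=Q\times\{|z|\le\tfrac32\sqrt d\}\times[0,11\sqrt d],$$
$$\hat\Phi(v,w)=\langle x,y'\rangle-\langle y,x'\rangle+13\sqrt d\,(s'-s).\tag{3.1}$$

The constraint depends on an orthonormal system $e_1,\dots,e_{N-1}$ in $R^m$, which is unknown to the method. Let $\zeta_0=1$, and for $t\ge1$ let
$$\zeta_t=\langle e_t,z\rangle,\qquad\theta_t=3(\zeta_{t-1}+\zeta_t).$$
Define $\zeta'_t,\theta'_t$ from $z'$ in the same way. For $t=1,\dots,N-1$ set
$$c_t(v,w)=\min\{\zeta_t+\zeta'_t,\ \theta_t,\ \theta'_t,\ \theta_t+\theta'_t\},\qquad r_t(v,w)=\big(x_t+x'_t-c_t(v,w)\big)_+,$$
and let
$$\hat g(v,w)=|r(v,w)|-s-s'.\tag{3.2}$$
One may regard $c_t$ as a capacity for the mass on $R_t$. The point $w$ can make this capacity positive only if $v$ already has a positive component along $e_{t-1}$ or $e_t$, or if $t=1$.

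Each $r_t$ is symmetric, nonnegative and jointly convex. So $\hat g$ is symmetric and jointly convex, and its restriction to the diagonal is convex. When $w$ changes, $|\Delta c_t|\le3|\Delta\zeta'_{t-1}|+3|\Delta\zeta'_t|$, whence
$$|\Delta\hat g|\le|\Delta x'|+6|\Delta z'|+|\Delta s'|\le7|\Delta w|.$$

To check Slater's condition, take $\lambda'$ concentrated at 0, $z'=0$ and $s'=11\sqrt d$. For every $v\in\hat\Omega$ we have $|r(v,w)|\le|x|+6|z|\le10\sqrt d$, so $\hat g(v,w)\le-\sqrt d$.

The problem has an exact solution. Take $\lambda$ concentrated at $N-1$, $z=\sum_{t\ge1}x_te_t$ and $s=0$. Then $\hat g(v,v)=0$, and (2.2) gives $\hat\Phi(v,w)\ge0=\hat\Phi(v,v)$ for all $w\in\hat\Omega$.

By (2.1), $\hat\Omega$ lies in the ball of radius $\Lambda=12\sqrt d$. On the ball of radius $2\Lambda$, the function $\hat\Phi$ is $28\sqrt d$-Lipschitz in each argument. Therefore the data
$$\Omega=\frac{\hat\Omega}{\Lambda},\qquad\Phi(v,w)=\frac{\hat\Phi(\Lambda v,\Lambda w)}{336\,d},\qquad g(v,w)=\frac{\hat g(\Lambda v,\Lambda w)}{84\sqrt d}\tag{3.3}$$
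satisfy the assumptions of Section 1, with $\min_{w\in\Omega}g(v,w)\le-1/84$ for all $v\in\Omega$. Only $g$ depends on the vectors $e_t$.

The first property of this problem is that every approximate solution involves the last hidden direction.

**Property 1** *If $\varepsilon\le1/(5000d)$, then every $\varepsilon$-solution $(x,y,z,s)$ of problem (3.3) satisfies $\langle e_{N-1},z\rangle>1/(300\sqrt d)$.*

*Proof.* We work in the units of (3.1), (3.2). Put $\tau=84\sqrt d\,\varepsilon$, $\rho=r(v,v)$ and $\rho_0=0$. Let $\lambda$ be a distribution corresponding to $(x,y)$. Approximate feasibility means that
$$|\rho|\le2s+\tau.\tag{3.4}$$
The first and last entries of the minimum defining $c_t$ give
$$x_t-\zeta_t\le\rho_t/2\quad(t\ge0),\qquad x_t-\theta_t\le\rho_t/2\quad(t\ge1).\tag{3.5}$$

Let $\kappa_t=(\theta_t-x_t)_+$ and $a_t=\frac32(\rho_{t-1}+\rho_t)$. Then $|a|\le3|\rho|$, and (3.5) yields $\kappa_t\ge2(x_{t-1}+x_t)-a_t$. Also $x_{N-1}\le\zeta_{N-1}+|\rho|/2$. Lemma 1 therefore provides $\lambda'$ with $x'_t\le\kappa_t$ and
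$$\omega(\lambda,\lambda')\ge\tfrac13-\zeta_{N-1}-\tfrac{13}2\sqrt d\,|\rho|.\tag{3.6}$$
Complete $(x',y')$ to a point $w$ by setting
$$z'=\sum_{t\ge1}\max(x_t,x'_t)\,e_t,\qquad s'=\tau/2 .$$
Since $|z'|^2\le2d$, we have $w\in\hat\Omega$. By (3.5) and the choice of $\kappa$ and $z'$,
$$x_t+x'_t-\zeta_t-\zeta'_t\le x_t-\zeta_t\le\rho_t/2,$$
$$x_t+x'_t-\theta_t\le(x_t-\theta_t)_+\le\rho_t/2,$$
$$\theta'_t\ge x_t+x'_t\ge0 .$$
These inequalities cover all four entries of $c_t$, so $r_t(v,w)\le\rho_t/2$. By (3.4), $\hat g(v,w)\le0$ and $s'-s\le\tau-|\rho|/2$. Definition 1 and (3.6) now give
$$-336\,d\varepsilon\le\hat\Phi(v,w)\le-\tfrac13+\zeta_{N-1}+13\sqrt d\,\tau .$$
Hence $\zeta_{N-1}\ge\frac13-1428\,d\varepsilon>\frac1{25}$. It remains to divide by $\Lambda$. ∎

The second property is that a query discloses at most one new direction. For $0\le k\le N-2$, define $g_k$ by the same formulas as $g$, with $\zeta_t$ for $t>k$ and $\zeta'_t$ for $t>k+1$ replaced by zero. This function depends only on $e_1,\dots,e_{k+1}$.

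**Property 2** *Let the $z$-components of $v$ and $w$ be orthogonal to $e_t$ for all $t>k$. Then $g(v,\cdot)$ and $g_k(v,\cdot)$ have the same value and the same least-norm subgradient at $w$. If $v\in\Omega$, the projections of $w$ onto $K(v)$ and onto $\{u\in\Omega\mid g_k(v,u)\le0\}$ also coincide.*

*Proof.* Let $\Pi$ be the metric projection onto the cone
$$\mathcal C=\{u\mid\zeta'_{k+1}\ge0,\ \ \zeta'_t=0\ \text{ for }t>k+1\},$$
where the primes refer to $u$. It replaces $\zeta'_{k+1}$ by its positive part and the later $\zeta'_t$ by zero. In particular, $\Pi\Omega\subset\Omega$.

We claim that replacing $u$ by $\Pi u$ does not decrease any $c_t$. For $t\le k+1$ this holds because $c_t$ is nondecreasing in $\zeta'_{t-1}$ and $\zeta'_t$. For $t\ge k+2$ we have $\zeta_t=\theta_t=0$, so $c_t\le0$ before the replacement and $c_t=0$ after it.

Thus $g(v,\Pi u)\le g(v,u)$. The same holds for $g_k$, since $g_k(v,u)$ is the value of $g(v,\cdot)$ at $u$ with its components along $e_t$, $t>k+1$, removed. The two functions agree on $\mathcal C$.

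Since $w\in\mathcal C$, we have $|\Pi u-w|\le|u-w|$. By uniqueness, both projections in the statement lie in $\mathcal C$, and hence they coincide. For the same reason, for each $\tau>0$ the functions $f=g(v,\cdot)$ and $f=g_k(v,\cdot)$ give the same minimizer $u_\tau$ of $f(u)+|u-w|^2/(2\tau)$ over $R^n$. The least-norm subgradient at $w$ is $\lim_{\tau\to0}(w-u_\tau)/\tau$ [12, Ch. 23]. ∎

## 4 Lower bounds

In this section
$$0<\varepsilon\le10^{-4},\qquad d=\lfloor10^{-4}/\varepsilon\rfloor,\qquad N=2^d .$$
Property 1 then applies even to $2\varepsilon$-solutions. We first use the resisting oracle argument of [3].

**Theorem 1** *Let $n\ge5N$. Suppose a deterministic method knows $\Omega$ and $\Phi$ from (3.3). At a query $(v,w)$ it receives $g(v,w)$, the least-norm subgradient of $g(v,\cdot)$ at $w$ and, if $v\in\Omega$, the projection of $w$ onto $K(v)$. If it makes at most $N-2$ queries, then on some problem (3.3) its output is not an $\varepsilon$-solution.*

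*Proof.* When the $j$-th query arrives, choose a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to the $z$-components of the first $j$ queries. Answer using $g_{j-1}$. When the method stops, choose the remaining $e_t$ orthogonal to the earlier ones and to the $z$-components of all queries and of the output. Each choice is subject to fewer than $3N\le m$ orthogonality conditions, so it is possible.

By Property 2, all answers are correct for the resulting $g$. The output has $\langle e_{N-1},z\rangle=0$, so by Property 1 it is not an $\varepsilon$-solution. ∎

In terms of the dimension, accuracy $c/\ln n$ requires a number of queries proportional to $n$. The theorem covers the iterative prediction method of [1, 2] with least-norm subgradients in place of gradients, under any deterministic step rule based on these answers. It also covers deterministic methods that project onto the moving set.

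We now turn to smooth constraints. Let $\bar g$ be the Moreau envelope
$$\bar g(v,w)=\min_{a,b\in R^n}\big\{g(v+a,w+b)+(|a|^2+|b|^2)/\delta\big\}.\tag{4.1}$$
It is symmetric, jointly convex and 1-Lipschitz in each argument. Its gradient is $(2/\delta)$-Lipschitz [12, Ch. 12], and
$$g-\delta/2\le\bar g\le g.\tag{4.2}$$
The Slater point and the exact solution of Section 3 remain valid for $\bar g$. So $\Omega,\Phi,\bar g$ satisfy all the assumptions that [1, Theorem 1] places on the data. Following a standard device for randomized lower bounds (see [13]), we choose the hidden directions at random.

**Theorem 2** *Let $0<\delta\le\varepsilon$ and $n\ge6000N^3/\delta^2$. Each problem with data $\Omega,\Phi,\bar g$ can be given a $\delta$-oracle so that the following holds. For every randomized method making at most $N-2$ queries, there is such a problem on which it finds an $\varepsilon$-solution with probability at most $1/10$.*

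*Proof.* The answers for $\Phi$ are exact. Put $\gamma=\delta/(8\sqrt N)$. Given a query $(v,w)$, let $k$ be the largest $t$ for which $|\langle e_t,z\rangle|$ or $|\langle e_t,z'\rangle|$ exceeds $\gamma$, with $k=0$ if there is none. Obtain $\tilde v,\tilde w$ by removing the components along $e_t$ for $t>k$. The oracle returns $g(\tilde v,\tilde w)$ and the least-norm subgradient $\xi$ of $g(\tilde v,\cdot)$ at $\tilde w$.

Both points move by at most $\delta/8$. By (4.2), the returned value is within $\delta$ of $\bar g(v,w)$. Moreover,
$$\bar g(v,u)\ge g(\tilde v,u)-\tfrac58\delta\ge g(\tilde v,\tilde w)+\langle\xi,u-\tilde w\rangle-\tfrac58\delta\ge\bar g(v,w)+\langle\xi,u-w\rangle-\delta .$$
So this is a $\delta$-oracle.

For $k\le N-2$, Property 2 identifies the answer with the value and least-norm subgradient of $g_k(v,\cdot)$ at the point obtained from $w$ by removing its $e_{k+1}$-component. It is therefore determined by the query, $k$ and $e_1,\dots,e_{k+1}$.

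Take the orthonormal system uniformly at random. Consider an auxiliary run in which, at the $j$-th query, only indices $t<j$ are examined when $k$ is chosen. In this run the $j$-th query depends only on the random choices of the method and on $e_1,\dots,e_{j-1}$. Given these, each $e_t$ with $t\ge j$ is uniform on the unit sphere of a subspace of dimension at least $m-N$. For either $z$-component of this query, Chebyshev's inequality gives
$$P\{|\langle e_t,z\rangle|>\gamma\}\le\frac4{(m-N)\gamma^2}.$$
The same estimate holds for $e_{N-1}$ and the output. There are at most $2N^2$ such events, and their union has probability at most
$$\frac{512N^3}{(m-N)\delta^2}\le\frac1{10}.$$

Outside this union, the auxiliary and true runs coincide by induction, and the output satisfies $\langle e_{N-1},z\rangle\le\gamma<1/(300\sqrt d)$. By (4.2), an $\varepsilon$-solution for $\bar g$ is a $2\varepsilon$-solution for $g$. Property 1 shows that the method fails. Averaging over the orthonormal systems completes the proof. ∎

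Theorem 2 assumes $\delta\le\varepsilon$, and the smoothness constant $2/\delta$ quoted in the abstract refers to this range. For larger $\delta$ the lower bound follows from the case $\delta=\varepsilon$, with constant $2/\varepsilon$. The error is measured in the subgradient inequality, so the returned vector need not be close in norm to $\nabla_w\bar g$.

## 5 Inner approximation method

We show that the exponent in Theorems 1 and 2 is nearly optimal. From now on the problem is an arbitrary one satisfying the assumptions of Section 1, and $0<\varepsilon\le1/2$.

Let $v,w\in\Omega$ and $u=v+\alpha(w-v)$ with $0<\alpha\le1$. By symmetry, $g$ is convex in each argument, so
$$G(u)\le(1-\alpha)^2G(v)+2\alpha(1-\alpha)g(v,w)+\alpha^2G(w).$$
Using $G(w)\le g(v,w)+2$ and $\alpha\le1-(1-\alpha)^2$, we obtain a substitute for (1.3).

**Property 3** *If $g(v,w)+2\alpha\le\gamma$, then $G(u)-\gamma\le(1-\alpha)^2(G(v)-\gamma)$.*

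Applying this at a minimizer $v$ of $G$ on $\Omega$, with $w\in K(v)$, $\gamma=2\alpha$ and $\alpha\to0$, we see that $\min_\Omega G\le0$.

Let $A(v)$ be the subdifferential of $\Phi(v,\cdot)$ at $v$. If $\xi$ is the oracle's vector for $\Phi$ at $(p,p)$ and $\xi^*\in A(v)$, then skew-symmetry gives
$$\langle\xi,p-v\rangle\ge-\Psi(p,v)-\delta\ge\Psi(v,p)-\delta\ge\langle\xi^*,p-v\rangle-\delta.\tag{5.1}$$
In particular, $A$ is monotone. It is also upper semicontinuous, with nonempty compact convex values in the unit ball.

Let $B$ be a strongly monotone affine map and $C\subset\Omega$ a nonempty closed convex set. By Kakutani's theorem and strong monotonicity, there is a unique $v\in C$ such that some $h\in A(v)+B(v)$ satisfies
$$\langle h,u-v\rangle\ge0\qquad\forall u\in C.\tag{5.2}$$
We approximate such points by means of the usual estimate for the subgradient method.

**Lemma 2** *Let $v,p_1\in C$, $\mu>0$ and $p_{k+1}=\pi_C(p_k-h_k/(\mu k))$, where $\pi_C$ is the projection onto $C$. Suppose that $|h_k|\le M$ and that, conditionally on the past, $E\langle h_k,p_k-v\rangle\ge\mu|p_k-v|^2-\beta$. Then for $k\ge2$*
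$$E|p_{k+1}-v|^2\le\frac\beta\mu+\frac{M^2}{\mu^2k}.$$

*Proof.* The numbers $D_k=E|p_k-v|^2$ satisfy
$$D_{k+1}\le\Big(1-\frac2k\Big)D_k+\frac{2\beta}{\mu k}+\frac{M^2}{\mu^2k^2}.$$
Multiply by $k(k-1)$ and sum, starting from $k=2$. ∎

The next lemma limits how often the solution of (5.2) can move as $C$ grows.

**Lemma 3** *Let $v_1,\dots,v_q$ lie in a ball of radius $\varrho$, and let $|h_k|\le2$ and $\eta>0$. Suppose that for all $l<k$*
$$\langle h_k,v_l-v_k\rangle\ge0,\qquad\langle h_k-h_l,v_k-v_l\rangle\ge\eta\varrho/16 .$$
*Then $\ln q\le1+64\pi/\eta$.*

*Proof.* We may assume that the ball is centered at zero. Put
$$S=\sum_{k\ne l}\frac{\langle h_k,v_l-v_k\rangle}{k-l}.$$
For $l<k$ the hypotheses give $\langle h_l,v_k-v_l\rangle\le-\eta\varrho/16$. Hence
$$S\ge\frac{\eta\varrho}{16}\sum_{l<k}\frac1{k-l}\ge\frac{\eta\varrho}{16}\,q(\ln q-1).$$
Hilbert's inequality [14, Theorem 294] states that
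$$\Big|\sum_{k\ne l}\frac{a_kb_l}{k-l}\Big|\le\pi\Big(\sum a_k^2\Big)^{1/2}\Big(\sum b_l^2\Big)^{1/2}.$$
It extends to scalar products of vectors by summing over coordinates. Applying it to $\langle h_k,v_l\rangle$ and to $\langle h_k,v_k\rangle\cdot1$, we get $S\le4\pi\varrho q$. Comparing the two bounds proves the lemma. ∎

Our method enlarges the convex hull of the known approximately feasible points, as in simplicial decomposition [15]. On this hull it uses recursive regularization in the manner of [16].

**Theorem 3** *There is an absolute constant $c>0$ such that, for any $\delta$-oracle with $0\le\delta\le c\varepsilon^6$, a deterministic method finds an $\varepsilon$-solution with $\exp O(\varepsilon^{-1}\ln^2(1/\varepsilon))$ queries, in any dimension.*

*Proof.* Put
$$\alpha=\varepsilon/8,\qquad J=\lceil\log_2(100/\varepsilon^2)\rceil,\qquad\eta=\varepsilon/(16J),\qquad\varrho_j=2^{-j}.$$
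We use the following standard fact [3]. With value and subgradient errors $O(\delta)$ and $c$ small, the subgradient method minimizes a convex 1-Lipschitz function on $\Omega$ to accuracy $\varepsilon/8$ in $O(\varepsilon^{-2})$ queries.

*Initial point.* Every $v\in\Omega$ has $G(v)\le2$, because $K(v)\ne\emptyset$. Find $w\in\Omega$ with $g(v,w)\le\varepsilon/2$ and replace $v$ by $v+\alpha(w-v)$. By Property 3 with $\gamma=3\varepsilon/4$, after $O(\varepsilon^{-1}\ln(1/\varepsilon))$ repetitions we have $G(v)\le\varepsilon$. Set $C=\{v\}$.

*Test of a point $a\in C$.* Minimize $\max\{\Psi(a,w)+\varepsilon,\ g(a,w)\}$ over $w\in\Omega$ to accuracy $\varepsilon/8$, and estimate the attained value to within $\varepsilon/8$. If the estimate exceeds $\varepsilon/4$, the minimum is positive. Then $a$ is an $\varepsilon$-solution and we stop. Otherwise we have found $w$ with
$$\Psi(a,w)\le-\varepsilon/2,\qquad g(a,w)\le\varepsilon/2.\tag{5.3}$$
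In this case replace $C$ by the convex hull of $C$ and $a+\alpha(w-a)$. By Property 3 and the convexity of $G$, the inequality $G\le\varepsilon$ still holds on $C$.

*Choice of points.* We maintain a tree of depth at most $J$ whose nodes are labelled by points. The root has label $a_0=0$. Each round descends from the root as follows. At a node of depth $j<J$, with labels $a_0,\dots,a_j$ on its path, let $v^j$ solve (5.2) on the current $C$ for
$$B_j(v)=\eta\sum_{i=0}^j(v-a_i)/\varrho_i .$$
Compute $p\in C$ with $|p-v^j|\le\varrho_{j+1}/8$. By (5.1), Lemma 2 applies with $\mu=\eta$, $\beta=\delta$ and $M=O(1/\varepsilon)$. For small $c$ we have $\delta/\eta\le\varrho_J^2/128$, so this costs $\varepsilon^{-O(1)}$ queries.

If some child has a label within $\frac34\varrho_{j+1}$ of $p$, pass to that child. Otherwise create a child labelled $p$ and pass to it. In both cases its label $a_{j+1}$ lies in $C$ and satisfies $|v^j-a_{j+1}|\le\varrho_{j+1}$. At depth $J$, test $a_J$ and end the round.

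*Size of the regularization.* Add inequalities (5.2) for $v^{j-1}$ and $v^j$, each evaluated at the other point. Monotonicity gives $\langle v^j-a_j,v^{j-1}-v^j\rangle\ge0$, and therefore
$$|v^j-a_j|^2+|v^j-v^{j-1}|^2\le|v^{j-1}-a_j|^2\le\varrho_j^2 .$$
Also $|v^0-a_0|\le1$. Consequently $|v^j-a_i|\le2\varrho_i$ for $i\le j$, and
$$|v^j-a_j|\le\varrho_j,\qquad|B_j(v^j)|\le2\eta J=\varepsilon/8.\tag{5.4}$$
In particular, the vectors $h$ in (5.2) have norm at most 2.

*No leaf is reached twice.* Suppose a round reaches a leaf $a$ that was tested earlier, producing $w$ as in (5.3). Let $v=v^{J-1}$ in the present round, so that $|v-a|\le\varrho_J$. The point $a+\alpha(w-a)$ belongs to $C$, and $\Psi$ is 3-Lipschitz in its first argument. By (5.2)–(5.4),
$$0\le\alpha\langle h,w-v\rangle+(1-\alpha)\langle h,a-v\rangle\le\alpha\big(\Psi(v,w)+\varepsilon/4\big)+2\varrho_J\le-\frac{\varepsilon^2}{32}+3\varrho_J<0,$$
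a contradiction.

*Number of leaves.* Fix a node of depth $j$. Let $v_1,\dots,v_q$ be the points $v^j$ in the successive rounds in which its children were created, and let $h_1,\dots,h_q$ be the corresponding vectors in (5.2). The labels of the children are more than $\frac34\varrho_{j+1}$ apart, so $|v_k-v_l|\ge\varrho_j/4$ for $k\ne l$.

The sets $C$ increase, and $A+B_j$ is strongly monotone with constant at least $\eta/\varrho_j$. Together with (5.4), this verifies the hypotheses of Lemma 3 with $\varrho=\varrho_j$. Hence the number of rounds is at most
$$\exp\big(J(1+64\pi/\eta)\big)=\exp O(J^2/\varepsilon).$$
Each round costs $\varepsilon^{-O(1)}$ queries, which proves the theorem. ∎

The dependence of $\Phi$ on $v$ is essential for the lower bounds. If $\Phi(v,w)=f(w)$, a failed test at $a$ gives $f(a+\alpha(w-a))\le f(a)-\varepsilon^2/16$. Testing these points successively solves the problem in $O(\varepsilon^{-4})$ queries.

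## 6 Gradient-type method with exact information

It remains to show that Theorem 1 needs both determinism and nondifferentiability, and that Theorem 2 needs $\delta>0$. With exact answers, identity (1.3) can be recovered in the mean by randomized smoothing, cf. [17].

**Theorem 4** *With any exact oracle, a randomized method finds an $\varepsilon$-solution with probability at least $9/10$ using $O(\varepsilon^{-6})$ queries, in any dimension. If $g$ is differentiable, a deterministic method achieves the same bound.*

*Proof.* Put $\sigma=10^{-6}\varepsilon^4$. For $p\in\Omega$ we first construct a vector $\chi$ with $|\chi|\le2$ and
$$\langle E\chi,p-v\rangle\ge G(p)-G(v)-6\sigma\qquad\forall v\in\Omega.\tag{6.1}$$
If $g$ is differentiable, take $\chi=\nabla G(p)$, computed by (1.3).

In general, let $a,b$ be independent and uniform in the unit ball, and put $X=p+\sigma a$ and $X'=X+\sigma^2b/n$. Let $\chi$ be the sum of the subgradients of $g$ returned at $(X,X')$ and $(X',X)$. The pair $(X,X')$ has a density, so by Rademacher's theorem $g$ is almost surely differentiable there. By symmetry, almost surely
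$$\chi=\nabla G_b(X),\qquad\text{where } G_b(u)=g(u,u+\sigma^2b/n).$$
Since $|G_b-G|\le\sigma^2/n$, the divergence theorem on the ball of radius $\sigma$ about $p$ gives $|E\chi-E\nabla G(X)|\le\sigma$. As $G$ is convex and 2-Lipschitz,
$$\langle\nabla G(X),p-v\rangle\ge G(p)-G(v)-4\sigma.$$
This proves (6.1).

Let $\mu=\varepsilon/4$ and $D=\{v\in\Omega\mid G(v)\le\varepsilon/2\}$. Let $v_\mu,h_\mu$ solve (5.2) on $D$ with $B(v)=\mu v$. Recall that $\min_\Omega G\le0$. Moving $p\in\Omega$ toward a minimizer of $G$ shows that
$$\operatorname{dist}(p,D)\le\frac4\varepsilon\Big(G(p)-\frac\varepsilon2\Big)_+ .$$
Since $|h_\mu|\le2$, it follows that
$$\langle h_\mu,p-v_\mu\rangle\ge-\frac8\varepsilon\Big(G(p)-\frac\varepsilon2\Big)_+.\tag{6.2}$$

At $p$, obtain $\xi\in A(p)$ from the oracle and set
$$h=\begin{cases}\xi+\mu p,&G(p)\le\varepsilon/2,\\ \xi+\mu p+(8/\varepsilon)\chi,&G(p)>\varepsilon/2.\end{cases}$$
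Then $|h|\le18/\varepsilon$. By (5.1), (6.1) and (6.2),
$$E\langle h,p-v_\mu\rangle\ge\mu|p-v_\mu|^2-48\sigma/\varepsilon .$$
Lemma 2 with $C=\Omega$ yields $E|p-v_\mu|^2\le\varepsilon^2/400$ after $O(\varepsilon^{-6})$ steps. Thus $|p-v_\mu|\le\varepsilon/6$ with probability at least $9/10$, and with certainty in the differentiable case.

Such a point $p$ satisfies $G(p)\le\varepsilon$. If $w\in K(p)$, then $g(v_\mu,w)\le\varepsilon/6$. Property 3 with $\alpha=\varepsilon/8$ and $\gamma=\varepsilon/2$ gives $v_\mu+\alpha(w-v_\mu)\in D$. Hence $\langle h_\mu,w-v_\mu\rangle\ge0$, and so $\Psi(v_\mu,w)\ge-2\mu$. Finally,
$$\Psi(p,w)\ge-2\mu-3|p-v_\mu|\ge-\varepsilon .$$
Therefore $p$ is an $\varepsilon$-solution. ∎
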